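# The Optimal Rate of Newton-Type Methods for a Strongly Convex Extended SDP Problem in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a quadratic function of condition number $\kappa$ over the positive semi-definite matrices of order $n$. An algorithm reaches the quadratic term only through exactly solved Newton systems. It may choose arbitrary monotone scaling operators, and it solves $q$ systems in each of $T$ rounds. For fixed $\kappa,q,T$ and $n\to\infty$, we prove that the best worst-case reduction of the primal-dual error is exactly $\lambda^T$, where $\lambda=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, even for randomized algorithms. Peaceman-Rachford splitting attains this value with a single factorization. A lower bound of order $\lambda^{2T}$ already holds when $n$ is polynomial in $\kappa,q,T$. For deterministic algorithms we show that accuracy $\epsilon$ takes $\Theta(T^*)$ rounds, where $T^*=\sqrt{\min\{\kappa,n\}}\log(1/\epsilon)$, provided that $\kappa\ge2$, $\epsilon\le1/\kappa$, $q\log n\le\sqrt n$ and $qT^*\le n$.

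**Key words:** quadratic semi-definite programming, Newton system, oracle complexity, operator splitting.

## 1 Introduction

Quadratic semi-definite programming (QSDP) adds a convex quadratic term to the objective of an SDP. Let $\mathcal S^n$, $n\ge2$, be the space of real symmetric matrices, with the trace inner product and the Frobenius norm. Without linear constraints, the problem is

$$\min\ f(X)=\langle C,X\rangle+\tfrac12\langle\varphi(X),X\rangle\qquad s.t.\quad X\succeq0. \tag{1.1}$$

Nie and Yuan [13] studied it, with linear constraints allowed, for operators of the form

$$\varphi(X)=\sum_{i=1}^{\ell}H_iXW_i,\qquad H_i,W_i\succeq0. \tag{1.2}$$

Their potential reduction algorithm takes $O(\sqrt n\log(1/\epsilon))$ iterations. For (1.1), each iteration solves a system

$$M(dX)+\varphi(dX)=R \tag{1.3}$$

with a new scaling operator $M$. Later interior point methods [19] and semismooth Newton methods [6] are also built on repeatedly changing linear systems.

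These systems have $n(n+1)/2$ unknowns, so one wants to know what is gained by solving them. If the constraint $X\succeq0$ is dropped, one system solves the problem, however ill-conditioned it is. We ask how much of this advantage survives the constraint.

**Assumption 1.1** *The operator $\varphi$ is self-adjoint on $\mathcal S^n$, with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, where $\kappa>1$.*

Scaling $f$ brings any strongly convex problem to this form. We put

$$\lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For operators, $\|\cdot\|$ is the induced norm and $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm. The orthogonal projection onto a subspace $\mathcal P$ is $\Pi_{\mathcal P}$.

**Definition 1.2** *A query consists of $R\in\mathcal S^n$ and a linear operator $K$ on $\mathcal S^n$ with $\|K\|\le1$. Its answer is the pair $(dX,\varphi(dX))$ determined by*

$$(I-K)dX+(I+K)\varphi(dX)=R. \tag{1.4}$$

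*For integers $T,q\ge1$, a $(T,q)$-algorithm knows $C$ and $\kappa$, makes $T$ rounds of $q$ queries, and outputs a matrix $Y$. Its queries and output are arbitrary Borel functions of the answers from earlier rounds and, if it is randomized, of a random seed.*

The choice $K=(I+M)^{-1}(I-M)$ gives (1.3) for every monotone $M$, self-adjoint or not. The choice $K=-I$ evaluates $\varphi$. The model thus covers the Nesterov-Todd and HKM directions, Newton steps for any convex barrier on the cone, semismooth Newton steps for the natural residual, variable metric splitting, and gradient methods. No restriction is placed on step-lengths, neighborhoods, or the computation between rounds.

Let $X^*$ solve (1.1), and put $S^*=C+\varphi(X^*)$, $Z^*=X^*-S^*$ and $Z^0=-C$. Our main result, Theorem 4.3, implies that for fixed $\kappa,T,q$,

$$\lim_{n\to\infty}\ \inf_{\text{algorithms}}\ \sup_{(\varphi,C):\,Z^*\ne Z^0}\ \frac{\mathbf E\|Y-Z^*\|}{\|Z^0-Z^*\|}=\lambda^T. \tag{1.5}$$

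The infimum is over all randomized $(T,q)$-algorithms, and the supremum may be restricted to the class (1.2). The Peaceman-Rachford method attains $\lambda^T$ with $q=1$ and $M=I$ throughout. In high dimension, therefore, changing the scaling, randomizing and solving systems in parallel give no worst-case gain. If $\lambda^T$ is weakened to order $\lambda^{2T}$, polynomial dimension suffices.

For deterministic algorithms and general operators satisfying Assumption 1.1, Theorem 5.2 extends a bound of this kind up to $\kappa$ proportional to $n$. There it meets the interior point bound.

The rate $\lambda$ of the splitting method is known, and so is its tightness for that method [4], [7]. Lower bounds of order $\sqrt\kappa\log(1/\epsilon)$ for matrix-vector products are classical [11]; see [3] and [16] for randomized algorithms. Their hard instances are unconstrained, and one query (1.4) solves them. The lower bounds for proximal, second-order, fixed-point and parallel methods in [21], [2], [14], [10] hide a nonquadratic function or a general nonexpansive map from the algorithm, or use oracles that do not solve systems (1.4). Here the only nonlinear object is the cone, which is known. The lower bounds for interior point methods in [1], [9], [18] concern specified families of methods. We know of no published lower bound in terms of $\kappa$ for Definition 1.2.

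The proofs use a chain of low rank matrices $\Delta_1,\Delta_2,\dots$. The operator leads from $|\Delta_{l-1}|$ to $\Delta_l$, and the cone leads from $\Delta_l$ to $|\Delta_l|$. The second map preserves the norm but is even, so a linear system cannot imitate it before $\Delta_l$ is known.

Section 2 gives the optimal conditions and the upper bounds, and treats the form (1.2). Section 3 contains estimates for random matrices. Sections 4 and 5 prove the lower bounds for randomized and deterministic algorithms.

## 2 Optimal conditions and upper bounds

Write $Z=Z_+-Z_-$ for the decomposition into positive and negative parts, and $|Z|=Z_++Z_-$. Since $\langle|A|,|B|\rangle\ge\langle A,B\rangle$, we have

$$\|\,|A|-|B|\,\|\le\|A-B\|. \tag{2.1}$$

The map $\varphi\mapsto U=(I-\varphi)(I+\varphi)^{-1}$ is a bijection from the operators of Assumption 1.1 onto the self-adjoint operators with $\|U\|\le\lambda$. If $x=dX+\varphi(dX)$, then $Ux=dX-\varphi(dX)$. A query is therefore equivalent to asking for the pair $(x,Ux)$ with

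$$x-KUx=R. \tag{2.2}$$

This system is nonsingular, and $\|(I-KU)^{-1}\|\le(1-\lambda)^{-1}\le\sqrt\kappa$.

**Lemma 2.1** *The matrix $Z^*$ is the unique solution of*

$$Z=-C+U(|Z|-C), \tag{2.3}$$

*and $X^*=Z^*_+$.*

**Proof** The optimal conditions are $S=C+\varphi(X)$, $X,S\succeq0$ and $XS=0$. The last two say that $X=Z_+$ and $S=Z_-$ for $Z=X-S$. The first then gives $(I+\varphi)X=|Z|-C$ and $(I-\varphi)X=Z+C$, which imply (2.3). By (2.1), the right hand side of (2.3) is a $\lambda$-contraction, so the solution is unique. **QED**

Iterating (2.3) is the Peaceman-Rachford method.

**Algorithm 2.2**

**Step 1** *Set $Z^0=-C$.*

**Step 2** *For $t=0,\dots,T-1$, use one query with $K=0$ to compute $Z^{t+1}=-C+U(|Z^t|-C)$.*

The following upper bounds are standard [4], [12].

**Theorem 2.3** *Algorithm 2.2 satisfies $\|Z^T-Z^*\|\le\lambda^T\|Z^0-Z^*\|$. For $\kappa\ge2$ and $0<\epsilon<1$, a deterministic algorithm finds $Y$ with $\|Y-X^*\|\le\epsilon\|C\|$ using $O(\sqrt{\min\{\kappa,n\}}\log(\kappa/\epsilon))$ queries.*

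**Proof** The first assertion follows from the contraction property. That property also gives $\|Z^0-Z^*\|\le2\lambda\|C\|/(1-\lambda)\le\sqrt\kappa\|C\|$. So $Y=Z^T_+$ settles the case $\kappa\le n$.

For $\kappa>n$, normalize $\|C\|=1$. From $\langle X^*,S^*\rangle=0$ we get $\|X^*\|\le\sqrt\kappa$. Apply short-step path following to

$$tf(X)-\log\det X-\log\det(2\sqrt\kappa I-X).$$

This function is self-concordant, and the barrier has parameter $2n$. At $X=\sqrt\kappa I$ and $t=(20\sqrt n\,\kappa^{3/2})^{-1}$, the Newton decrement is at most $1/10$. One Newton step restores this bound after $t$ is multiplied by $1+c/\sqrt n$, for a small constant $c$, and each step takes $O(1)$ queries. Strong convexity gives $\|X-X^*\|^2=O(n\sqrt\kappa/t)$, which proves the bound. **QED**

The next lemma shows that the form (1.2) can be imposed at a polynomial cost in dimension.

**Lemma 2.4** *Let $n\ge3\kappa n_1^3$. There is a linear isometry $\iota:\mathcal S^{n_1}\to\mathcal S^n$ with the following property. Every problem $(\varphi,C)$ of order $n_1$ satisfying Assumption 1.1 gives a problem $(\tilde\varphi,\iota C)$ satisfying Assumption 1.1 and (1.2), with solution $\iota X^*,\iota Z^*$. Each query to $\tilde\varphi$ can be answered by one query to $\varphi$.*

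**Proof** Call a quadratic form admissible if it is a finite sum of terms $tr(HXWX)$ with $H,W\succeq0$. The self-adjoint operator of such a term is $\frac12(HXW+WXH)$, which has the form (1.2). In particular, $(u^TXv)^2$ is admissible.

Let $A$ be symmetric with eigenvalues in $[-a,a]$, and let $\xi$ be a standard Gaussian vector. Then

$$\langle A,X\rangle^2+2a^2\|X\|^2=\mathbf E(\xi^TXA\xi)^2+tr\big((aI+A)X(aI-A)X\big)+tr\big((a^2I-A^2)X^2\big). \tag{2.4}$$

In finite dimension an expectation lies in the convex hull of the range. So (2.4) is admissible.

Put $\nu=\lceil2\kappa n_1^2\rceil$, $\iota X=\nu^{-1/2}(X\otimes I_\nu)\oplus0$, and

$$\tilde\varphi=\kappa^{-1/2}I+\iota(\varphi-\kappa^{-1/2}I)\iota^*.$$

The quadratic form of $\tilde\varphi$ is $\kappa^{-1/2}\|X\|^2+\sum_j\mu_j\langle\iota A_j,X\rangle^2$, where $\|A_j\|=1$, $\mu_j\ge0$ and $\sum\mu_j\le\sqrt\kappa n_1^2$. By (2.4) with $a=\nu^{-1/2}$, it is admissible. Since $\tilde\varphi\iota=\iota\varphi$ and $|\iota Z|=\iota|Z|$, the solution is as stated.

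With respect to the range of $\iota$ and its complement, $\tilde U=U\oplus\lambda I$. Eliminating the second block from (2.2) leaves a system of the same kind for $U$, with

$$K'=K_{11}+\lambda K_{12}(I-\lambda K_{22})^{-1}K_{21}.$$

For every $z$ there is $w$ with $(K'z,w)=K(z,\lambda w)$. Hence $\|K'z\|\le\|z\|$. **QED**

## 3 Random matrices of low rank

Let $d\ge2$, $1\le r\le d$, $p=d/r$ and $D=d^2$. Let $\mathcal D\subset\mathcal S^{2d}$ be the $D$-dimensional space of matrices

$$\Delta=\frac1{\sqrt2}\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad A\in\Re^{d\times d}.$$

For these, $|\Delta|$ is block diagonal. Let $\mathcal T$ be the space of block diagonal matrices with two traceless blocks, so that $\dim\mathcal T=D+d-2$. Fix a subspace $\mathcal E\subset\mathcal T$ of dimension $D$, and put

$$\Sigma(\Delta)=\Pi_{\mathcal E}|\Delta|.$$

This map is even, positively homogeneous and 1-Lipschitz.

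Let $V\subset\Re^d$ be a uniformly random subspace of dimension $r$. Let $F\subset\mathcal D$ consist of the matrices with $\mathrm{range}(A)\subset V$, so that $\dim F=D/p$. Denote by $\pi_F$ the uniform law on the unit sphere of $F$, and by $\pi$ its average over $V$. Throughout, $\hat\Delta$ has law $\pi_F$ given $F$.

The law of $A$ is invariant under left and right orthogonal multiplication, and the orthogonal group acts irreducibly on traceless symmetric matrices. Moreover, each block of $|\hat\Delta|$ has rank at most $r$ and squared norm $1/2$. Therefore, for $x\in\mathcal D$ and any $y$,

$$\mathbf E\langle x,\hat\Delta\rangle^2=\frac{\|x\|^2}D,\qquad \mathbf E\langle y,\Pi_{\mathcal T}|\hat\Delta|\rangle^2\le\frac{\|y\|^2}D,\qquad \|(I-\Pi_{\mathcal T})|\hat\Delta|\|^2\le\frac1p. \tag{3.1}$$

It follows that

$$\mathbf E\big(1-\|\Sigma(\hat\Delta)\|^2\big)\le1/p+1/d\le2/p. \tag{3.2}$$

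We use the following standard facts [8], [20]. On the unit sphere of $\Re^\nu$,

- the Poincaré inequality holds with constant $1/(\nu-1)$;
- a quadratic form with operator $G$ has variance at most $2\|G\|_{HS}^2/\nu^2$;
- a 1-Lipschitz function deviates from its mean or median by more than $t$ with probability $O(e^{-c\nu t^2})$.

All constants $c,c_0,c_1,c_2$, and those implied by $O(\cdot)$, are absolute.

**Lemma 3.1** *For unit $x,y\in\mathcal D$ and linear maps $G:\mathcal D\to\mathcal D$, $B:\mathcal D\to\mathcal E$,*

$$\mathbf E\big(p\langle x,\Pi_Fy\rangle-\langle x,y\rangle\big)^2\le2p/d, \tag{3.3}$$

$$\mathbf E\big(D\langle\hat\Delta,G\hat\Delta\rangle-tr\,G\big)^2\le4p^2\|G\|_{HS}^2, \tag{3.4}$$

$$\mathbf E\langle\Sigma(\hat\Delta),B\hat\Delta\rangle^2\le8p\|B\|_{HS}^2/D^2. \tag{3.5}$$

**Proof** The matrix $\Pi_V-I/p$ is traceless, has a conjugation invariant law, and has squared norm at most $r$. So the variance of $tr(N\Pi_V)$ is at most $2r\|N\|^2/d^2$ for every matrix $N$. This gives (3.3).

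We have $tr(G\Pi_F)=tr(N\Pi_V)$, where the partial trace $N$ satisfies $\|N\|^2\le d\|G\|_{HS}^2$. Thus the conditional mean $p\,tr(G\Pi_F)$ of $D\langle\hat\Delta,G\hat\Delta\rangle$ has variance at most $2p^2\|G\|_{HS}^2$. The conditional variance obeys the same bound, and (3.4) follows.

The function $\langle\Sigma(\Delta),B\Delta\rangle$ is odd, and its gradient has norm at most $\|B\Delta\|+\|B^*\Sigma(\Delta)\|$. The Poincaré inequality for $\pi_F$ and (3.1) give (3.5). **QED**

For the rest of this section, assume that $p$ exceeds a large constant and that

$$\beta\ge1,\qquad d\ge(\beta p)^{10}. \tag{3.6}$$

An event is called *likely* if it fails with probability $O(1/p)$.

Fix a subspace $\mathcal Q\subset\mathcal D$ of dimension $j\le p$, and $s\in\mathcal Q$ with $\|s\|\le\beta/d$. We shall condition $\pi_F$ on the sphere

$$\Omega=\{\Delta\in\mathcal D:\ \|\Delta\|=1,\ \Pi_{\mathcal Q}\Delta=s\}.$$

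Let $\Gamma=p\,\Pi_{\mathcal Q}\Pi_F|_{\mathcal Q}$. If $\Gamma$ is invertible, the shortest $g\in F$ with $\Pi_{\mathcal Q}g=s$ satisfies $\|g\|^2=p\langle s,\Gamma^{-1}s\rangle$. If also $\|g\|<1$, we call $F$ *regular*.

For regular $F$, let $\bar\Delta$ be the projection of $\hat\Delta$ onto $F\cap\mathcal Q^\perp$, rescaled to length $(1-\|g\|^2)^{1/2}$. Then

$$\Delta'=\bar\Delta+g \tag{3.7}$$

has the law $\pi_F$ conditioned on $\Omega$. Let $\rho$ be the density of $\Pi_{\mathcal Q}\Delta$ at $s$ under $\pi_F$, divided by the same density under the uniform law on the unit sphere of $\mathcal D$. For other $F$, put $\rho=0$ and take any $\Delta'\in\Omega$.

**Lemma 3.2** *It is likely that $F$ is regular and*

$$\|g\|^2\le\frac{2p\beta^2}{D},\qquad\|\bar\Delta-\hat\Delta\|\le\frac{p^2}d,\qquad\|\Delta'-\hat\Delta\|\le\frac{2p^2\beta}d,\qquad\rho\ge1-\frac1p.$$

**Proof** By (3.3) and Markov's inequality, it is likely that $\|\Gamma-I\|\le p^2/\sqrt d$. This gives regularity and the first bound. The component of $\hat\Delta$ orthogonal to $F\cap\mathcal Q^\perp$ has mean squared norm at most $p^2/D$, which gives the next two bounds.

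The projection of a uniform unit vector of $\Re^\nu$ onto $\Re^j$, $j\le\nu/2$, has density

$$e^{O(j^2/\nu)}\Big(\frac{\nu}{2\pi}\Big)^{j/2}(1-\|z\|^2)^{(\nu-j-2)/2}.$$

Using this for $\nu=D/p$ and $\nu=D$, we obtain

$$\log\rho=-\tfrac12\log\det\Gamma-\tfrac D2\langle s,(\Gamma^{-1}-I)s\rangle+O(p^3\beta^4/D).$$

This is $O((p+\beta^2)p^2/\sqrt d)=O(p^{-2})$ by (3.6). **QED**

The next lemma says that linear images of $\Delta'$ are nearly orthogonal to $\Sigma(\Delta')$. Its bound does not depend on the norms of the linear maps. This matters because exact answers allow arbitrary cancellations.

**Lemma 3.3** *Fix a subspace $\mathcal P\subset\mathcal E$ of dimension at most $p$, and at most $p$ linear maps $B_i:\mathcal D\to\mathcal E$. Put $\mathcal P'=\mathcal P+\mathrm{span}\{B_i\Delta'\}$ and $E'=\Sigma(\Delta')/\|\Sigma(\Delta')\|$. It is likely that*

$$\|\Pi_{\mathcal P}E'\|\le p^5/d,\qquad\|\Pi_{\mathcal P'}E'\|\le p^5\beta/d. \tag{3.8}$$

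**Proof** Write $\hat\Sigma=\Sigma(\hat\Delta)$. By (3.1), (3.2) and Lemma 3.2, it is likely that $\|\Sigma(\Delta')\|\ge1/2$, $\|\Pi_{\mathcal P}\hat\Sigma\|\le p/d$ and $\|\Pi_{\mathcal P}\Sigma(\bar\Delta)\|\le2p^2/d$.

For the first inequality, write

$$2\Sigma(\Delta')-2\Sigma(\bar\Delta)=[\Sigma(\bar\Delta+g)-\Sigma(\bar\Delta-g)]+[\Sigma(\bar\Delta+g)+\Sigma(\bar\Delta-g)-2\Sigma(\bar\Delta)].$$

Given $F$, the first bracket is an odd 2-Lipschitz function of $\bar\Delta$. By the Poincaré inequality, its projection onto $\mathcal P$ has mean squared norm at most $8p^2/D$. It is therefore likely to have norm at most $p^2/d$.

For the second bracket we use the usual bound on the singular values of an $r\times d$ Gaussian matrix [20]. It makes it likely that $\sqrt{2r}\hat\Delta$ has $2r$ eigenvalues with modulus in $[1/2,2]$. The matrices $\sqrt{2r}\bar\Delta$ and $\sqrt{2r}(\bar\Delta\pm g)$ have rank at most $2r$, so by Lemma 3.2 their nonzero eigenvalues have modulus in $[1/4,4]$.

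Fix a smooth compactly supported function $\chi$ that equals $|t|$ at $0$ and for $1/4\le|t|\le4$. For symmetric $A,G$, Duhamel's formula gives $\|\partial_t^2e^{i\xi(A+tG)}\|\le\xi^2\|G\|^2$. By Fourier inversion,

$$\|\chi(A+G)+\chi(A-G)-2\chi(A)\|=O(\|G\|^2).$$

So the second bracket has norm $O(\sqrt r\|g\|^2)\le1/d$. This proves the first inequality.

For the second inequality, replace $B_i$ by $(I-\Pi_{\mathcal P})B_i$, which does not change $\mathcal P'$. We use a matrix version of Lewis' change of density [5]; see also [17]. Put $\theta=p^{-5}\beta^{-2}$ and let $\eta>0$. Let $\Theta$ maximize

$$\theta\log\det\Theta-\log\det N,\qquad N_{ij}=tr(B_i^*\Theta B_j)+\eta\delta_{ij},$$

over the self-adjoint operators $0\prec\Theta\preceq I$ on $\mathcal E$. The maximum exists because $N\succeq\eta I$. Put

$$\tilde B_i=\Theta^{1/2}\sum_j(N^{-1/2})_{ij}B_j,\qquad\Lambda=\sum_i\tilde B_i\tilde B_i^*.$$

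Then $\|\tilde B_i\|_{HS}\le1$ and $tr\,\Lambda\le p$. The first order conditions are $\Lambda\preceq\theta I$ and $(\theta I-\Lambda)(I-\Theta)=0$. Hence the range $\mathcal R$ of $I-\Theta$ has dimension at most $p/\theta$, and $\|\tilde B_i^*\tilde B_j\|_{HS}^2\le\theta$.

By (3.1), (3.4), (3.5) and Markov's inequality, the following are likely, uniformly in $\eta$:

$$\sum_{i,j}\big(D\langle\tilde B_i\hat\Delta,\tilde B_j\hat\Delta\rangle-tr\,\tilde B_i^*\tilde B_j\big)^2\le\frac14, \tag{3.9}$$

$$\sum_i\langle\hat\Sigma,\tilde B_i\hat\Delta\rangle^2\le\frac{p^3}{D^2},\qquad\sum_i\|\tilde B_i^*\hat\Sigma\|^2\le\frac{p^2}D,\qquad\|\Pi_{\mathcal R}\hat\Sigma\|^2\le\frac{p^7\beta^2}D. \tag{3.10}$$

For a coefficient vector $a$, put $B_a=\sum a_iB_i$, $z=N^{1/2}a$ and $\tilde B=\Theta^{1/2}B_a=\sum z_i\tilde B_i$. Then $\|\tilde B\|\le\sqrt\theta\|z\|$ and $\|\tilde B\|_{HS}^2=\|z\|^2-\eta\|a\|^2$. By (3.9) and Lemma 3.2,

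$$\|z\|/\sqrt2\le d\|\tilde B\hat\Delta\|+\sqrt\eta\|a\|\le d\|B_a\Delta'\|+2p^{-1/2}\|z\|+\sqrt\eta\|a\|.$$

Thus $\|z\|\le2d\|B_a\Delta'\|+2\sqrt\eta\|a\|$. By (3.10) and Lemma 3.2, $|\langle\hat\Sigma,\tilde B\Delta'\rangle|\le3p^3\beta\|z\|/D$. Finally, $(I-\Theta^{1/2})B_a\Delta'$ lies in $\mathcal R$ and has norm at most $\|B_a\Delta'\|$. Combining these facts, it is likely that

$$|\langle\hat\Sigma,B_a\Delta'\rangle|\le\frac{p^4\beta}d\big(\|B_a\Delta'\|+\sqrt\eta\|a\|\big)\qquad\text{for all }a.$$

These events decrease as $\eta\downarrow0$, so the inequality with $\eta=0$ is likely too. Together with the bounds on $\Pi_{\mathcal P}\hat\Sigma$ and $\Delta'-\hat\Delta$, it proves the second inequality of (3.8). **QED**

## 4 The lower bound for randomized algorithms

Fix $\kappa>1$, integers $T,q,h\ge1$, and $0<\epsilon<1$. With a large constant $c$, put

$$m=2T+\lceil\sqrt\kappa/\epsilon\rceil,\qquad p=\lceil c\kappa qm^3/\epsilon^2\rceil,\qquad d=p^{50h+60},\qquad r=d/p. \tag{4.1}$$

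We work with matrices of order $n_1=2d(m+1)$, with diagonal blocks $0,\dots,m$ of order $2d$. For $l\ge1$, let $\mathcal D_l$ and $\mathcal E_l$ be the copies of $\mathcal D$ and $\mathcal E$ in block $l$. In block $0$, fix $E_0\succeq0$ of norm one and a $D$-dimensional space $\mathcal E_0$ containing it.

Given linear isometries $O_l:\mathcal E_{l-1}\to\mathcal D_l$, extended by zero, define

$$C=-\tfrac12E_0,\qquad U=\lambda\sum_{l=1}^m(O_l+O_l^*). \tag{4.2}$$

The spaces involved are mutually orthogonal, so $\|U\|=\lambda$. Define unit matrices $\Delta_l\in\mathcal D_l$, $E_l\in\mathcal E_l$ and numbers $\sigma_l\in[0,1]$ by

$$\Delta_l=O_lE_{l-1},\qquad\sigma_lE_l=\Sigma(\Delta_l),$$

with a fixed choice of $E_l$ if $\sigma_l=0$. Substitution in (2.3) shows that

$$Z^*=Z^0+\sum_{l=1}^my_l\Delta_l,\qquad y_l=\lambda^l\sigma_1\cdots\sigma_{l-1},\qquad\Pi_{\mathcal D_l}X^*=\tfrac12y_l\Delta_l. \tag{4.3}$$

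For $0\le l\le m$ we define a law $\mathbf P_l$ on these problems. For $i=1,\dots,l$ in turn, draw $\Delta_i$ independently from $\pi$, and draw $O_i$ uniformly subject to $O_iE_{i-1}=\Delta_i$. For $i>l$, the $O_i$ are independent and uniform. The hard distribution is $\mathbf P_m$.

For now we consider *smoothed* algorithms. These are deterministic, except that an independent Gaussian matrix with covariance $\eta^2I$, $\eta>0$, is added to each right hand side. Let $\tau_t=(x_i,Ux_i)_{i\le qt}$ be the answers of the first $t$ rounds. Let $\mathcal P_l^t$ be the span of their projections onto $\mathcal E_l$. We follow the events

$$\mathcal G(l,t,\beta)=\{\|\Pi_{\mathcal P_l^t}E_l\|\le\beta/d\}.$$

We compare $\mathbf P_{l-1}$ with $\mathbf P_l$ by bounding a likelihood ratio from below on good transcripts, as in [15]. Fix $l\ge1$, $t\le T$, and all isometries other than $O=O_l$. Put $k=qt$ and $x=(x_1,\dots,x_k)$.

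Changing variables from $R_i$ to $x_i$ in (2.2), one query at a time, shows that the density of $x$ given $O$ is

$$a(\tau_t)J(O),\qquad J(O)=\prod_{i=1}^k\det(I-K_iU)>0. \tag{4.4}$$

Here $a$ is a product of Gaussian densities. Both $a$ and the $K_i$ depend on $(x,O)$ only through $\tau_t$.

Put $\mathcal P=\mathcal P^t_{l-1}$, $\mathcal Q=O\mathcal P$, $\Delta=OE_{l-1}$ and $s=\Pi_{\mathcal Q}\Delta$. Then $\dim\mathcal Q\le2k\le p$ and $\|s\|=\|\Pi_{\mathcal P}E_{l-1}\|$.

For fixed $x$, the isometries with the same $\tau_t$ as $O$ are those that agree with $O$ on $\mathcal P$. We call this set the *fiber*. A uniform $O$, conditioned first on the $Ox_i$ and then on the $O^*x_i$, is uniform on its fiber. The matrix $\Delta$ is then uniform on the sphere $\Omega$ of Section 3.

For $\Delta'\in\Omega$, let $O[\Delta']$ be $O$ followed by the reflection that exchanges $\Delta$ and $\Delta'$. The reflection fixes $\mathcal Q$. So if $O$ is uniform on the fiber, then $O[\Delta']$ is uniform among the members of the fiber that map $E_{l-1}$ to $\Delta'$.

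This leads to an auxiliary experiment $\tilde{\mathbf P}$:

1. Start with Lebesgue measure for $x$, the uniform law for $O$, and the uniform law on $\Omega$ for a matrix $\Delta''$. Weight this measure by $a(\tau_t)J(O[\Delta''])$. By (4.4) the result is a probability measure, under which $(x,O[\Delta''])$ has its law under $\mathbf P_{l-1}$.
2. Draw $(F,\hat\Delta)$ independently. If $\|s\|\le\beta/d$, form $\Delta'$ as in (3.7). Otherwise put $\Delta'=\Delta$.
3. Return $x$ and the problem with $O_l=O[\Delta']$.

The transcript $\tau_t$ has the same law under $\tilde{\mathbf P}$ as under $\mathbf P_{l-1}$.

**Lemma 4.1** *Assume (3.6). Every event $\mathcal A$ concerning $x$ and the problem satisfies*

$$\mathbf P_l(\mathcal A)\ge\tilde{\mathbf P}\big(\mathcal A\cap\mathcal G(l-1,t,\beta)\big)-O(1/p). \tag{4.5}$$

**Proof** Write $\mathcal G=\mathcal G(l-1,t,\beta)$. We first claim that

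$$\mathbf P_l(\mathcal A)\ge\tilde{\mathbf E}\left[1_{\mathcal A\cap\mathcal G}\ \rho\ \frac{J(O[\Delta'])}{J(O[\Delta''])}\right]. \tag{4.6}$$

Fix $x$ and $F$, and smooth $\pi_F$ by a small random rotation so that it has a continuous density $w$. The corresponding law of $O$ has density $w(OE_{l-1})$, which we integrate fiber by fiber. On $\Omega$, the uniform law times $w$ is the average, over the rotated copies of $F$, of $\rho$ times the conditional law of $\pi_F$. Wherever $F$ is regular, this converges weakly to the same expression for $F$ as the rotation shrinks to the identity.

By Fatou's lemma, the law of $O_l$ given $F$ therefore dominates the law of $O[\Delta']$, with $O$ uniform, weighted by $\rho1_{\mathcal G}$. Multiplying by (4.4) and integrating over $x$ and $F$ gives (4.6).

In view of Lemma 3.2, it remains to show that on $\mathcal G$ the ratio in (4.6) is likely to be $1+O(1/p)$. Put

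$$v=(\Delta-\Delta')/\|\Delta-\Delta'\|,\qquad G_i=(I-K_iU)^{-1}K_i.$$

Replacing $O$ by $O[\Delta']$ is a rank two change of $U$. It multiplies $\det(I-K_iU)$ by

$$\det\begin{pmatrix}1+2\lambda\langle v,OG_iv\rangle&2\lambda\langle v,OG_iO^*v\rangle\\2\lambda\langle v,G_iv\rangle&1+2\lambda\langle v,G_iO^*v\rangle\end{pmatrix}. \tag{4.7}$$

This number is at most $13\kappa$. By exchanging the two isometries, it is at least $1/(13\kappa)$.

The entries of (4.7) involve $4k$ operators on $\mathcal D_l$, each of norm at most $2\sqrt\kappa$ and determined by $(x,O)$. Call $\Delta'\in\Omega$ *typical* if, for each of these operators $G$ and for $G=I$,

$$\big|\langle\Delta-\Delta',G(\Delta-\Delta')\rangle-\langle\Delta,G\Delta\rangle-tr\,G/D\big|\le\|G\|/\sqrt d.$$

For two typical points the determinants (4.7) differ by $O(\kappa/\sqrt d)$. So their values of $\log J$ differ by $O(k\kappa^2/\sqrt d)=O(1/p)$.

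The point $\Delta'$ is likely to be typical. This follows from Lemma 3.2 and Chebyshev's inequality for $\hat\Delta$, using (3.1) and (3.4).

For a uniform point of $\Omega$, the expression inside the absolute value has mean $O(\|G\|(\beta/d+p/D))$ and Lipschitz constant at most $4\|G\|$. Such a point is thus atypical with probability $O(ke^{-cd})$. Given $(x,O)$, the law of $\Delta''$ has density at most $(13\kappa)^{2k}=e^{O(p)}$ with respect to the uniform law. So $\Delta''$ is also likely to be typical. **QED**

**Lemma 4.2** *Assume (3.6) and $\mathbf P_{l-1}(\mathcal G(l-1,t,\beta))\ge1-\alpha$. Then under $\mathbf P_l$ each of the following events fails with probability at most $\alpha+O(1/p)$:*

*(a) $\mathcal G(l,t,p^5)$;*

*(b) $\mathcal G(l,t+1,p^5\beta)$, if $t<T$;*

*(c) $|\langle Y,\Delta_l\rangle|\le\|\Pi_{\mathcal D_l}Y\|/p$, if $t=T$.*

*Moreover, the laws of $(O_1,\dots,O_{l-1},\tau_t)$ under $\mathbf P_{l-1}$ and $\mathbf P_l$ differ by at most $\alpha+O(1/p)$ in total variation.*

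**Proof** The last assertion follows at once from (4.5). For the others, (4.5) allows us to work under $\tilde{\mathbf P}$. There $(F,\hat\Delta)$ is independent of $\tau_t$, of $O$, of the other isometries, and of the queries of round $t+1$. We condition on all of these.

Then (a) is the first inequality of (3.8), and (c) follows from (3.1) and Lemma 3.2.

For (b), let $U$ and $U'$ correspond to $O$ and $O[\Delta']$. For a query $(K,R)$ of round $t+1$, put $G=(I-KU)^{-1}K$ and $x^0=(I-KU)^{-1}R$. Its answer satisfies

$$x=x^0+G(U'-U)x\in x^0+\mathrm{span}\{G(\Delta-\Delta'),\ GO^*(\Delta-\Delta')\}.$$

Also $\Pi_{\mathcal E_l}U'=\Pi_{\mathcal E_l}U$. Hence $\mathcal P_l^{t+1}$ lies in the sum of a fixed space of dimension at most $8qT\le p$ and the span of $4q$ fixed linear images of $\Delta'$. The second inequality of (3.8) applies. **QED**

We can now prove the main result.

**Theorem 4.3** *There is a constant $c_0$ with the following property. Let $\kappa>1$ and $0<\epsilon<1$, let $T,q,h$ be positive integers, and suppose that*

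$$n\ge(2\kappa qT/\epsilon)^{c_0h}.$$

*Put $T'=T+\lfloor(T-1)/h\rfloor$. For every randomized $(T,q)$-algorithm there is a problem (1.1) of order $n$, satisfying Assumption 1.1 and (1.2) and with $Z^*\ne Z^0$, on which with probability at least $1-\epsilon$,*

$$\|Y-Z^*\|\ge(1-\epsilon)\lambda^{T'}\|Z^0-Z^*\|,\qquad\|Y-X^*\|\ge(1-\epsilon)\lambda^{T'+1}\|C\|. \tag{4.8}$$

**Proof** By (4.1) and Lemma 2.4, it suffices to prove (4.8) at order $n_1$, with probability $1-\epsilon$ over the seed and a problem drawn from $\mathbf P_m$.

Consider first a smoothed algorithm. The event $\mathcal G(0,0,1)$ always holds. Apply Lemma 4.2(b) $T$ times, and insert one application of (a) after every $h$ of them, except at the end. Each application of (b) multiplies $\beta$ by $p^5$, and each application of (a) resets it to $p^5$. Thus $\beta\le p^{5h+5}$, and (3.6) holds throughout. We arrive at $(l,t)=(T',T)$. Then apply (a) until $l=m$. All failure probabilities so obtained are $O(m/p)$.

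For $l>T'$, the event (c) depends only on $(O_1,\dots,O_l,\tau_T)$. By the total variation bounds, it fails under $\mathbf P_m$ with probability $O(m^2/p)$. By (3.2), we have $\prod_l\sigma_l^2\ge1-\epsilon/2$ except with probability $4m/(p\epsilon)$. By the choice of $p$, all these events hold together with probability at least $1-\epsilon/2$.

In that case (c) gives $\|\Pi_{\mathcal D_l}Y-y\Delta_l\|^2\ge(1-p^{-2})y^2$ for all real $y$ and all $l>T'$. So by (4.3),

$$\|Y-Z^*\|^2\ge(1-p^{-2})(1-\epsilon/2)\sum_{l=T'+1}^m\lambda^{2l},\qquad\|Z^0-Z^*\|^2\le\frac{\lambda^2}{1-\lambda^2}.$$

Since $\lambda\le e^{-2/\sqrt\kappa}$, we have $\lambda^{2(m-T')}\le\epsilon/4$. The first inequality of (4.8) follows. The second follows from the block $l=T'+1$ alone, because $\|C\|=1/2$.

Now take an arbitrary algorithm and fix its seed. It consists of finitely many Borel maps from past answers into closed convex sets. By the theorems of Lusin and Tietze, we can replace these by continuous maps into the same sets, changing the run only with $\mathbf P_m$-probability at most $\epsilon/2$.

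Smooth the continuous algorithm and let $\eta\to0$. The solution of (2.2) is continuous in $(K,R)$, so the output converges pointwise. Since (4.8) is a closed condition on $Y$, it holds in the limit with probability at least $1-\epsilon/2$. It therefore holds for the original algorithm with probability at least $1-\epsilon$. Averaging over the seed completes the proof. **QED**

Taking $h=T$ gives $T'=T$, and with Theorem 2.3 this proves (1.5). Taking $h=1$ gives $\|Y-X^*\|\ge(1-\epsilon)\lambda^{2T}\|C\|$ in dimension polynomial in $\kappa,q,T$ and $1/\epsilon$.

## 5 The lower bound for deterministic algorithms

Against a deterministic algorithm the chain can be chosen after each round has been asked, as in the resisting oracles of [11]. This permits much smaller dimensions. The choice of each link rests on the following lemma.

**Lemma 5.1** *Let $n\ge16$. Let $\mathcal P\subset\mathcal S^n$ have dimension at most $k$, let $L\subset\Re^n$ have dimension at least $n/2$, and let $G_1,\dots,G_q$ be linear operators on $\mathcal S^n$. Suppose that either*

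*(a) $r=1$, $k\le n/16$ and $q\log n\le\sqrt n$; or*

*(b) $1\le r\le n/8$ and $(k+q+1)\log n\le r^2$.*

*Then there is a unit matrix $\Delta\perp\mathcal P$ of rank at most $2r$, with range in $L$ and $\langle\Delta,|\Delta|\rangle=0$, such that the projection of $|\Delta|$ onto $\mathcal P+\mathrm{span}\{\Delta,G_1\Delta,\dots,G_q\Delta\}$ has norm $O(\sqrt{r/n})$.*

**Proof** We shall find a $(q+1)$-dimensional space $\mathcal F\perp\mathcal P$ whose unit elements have the required rank and range, have spectrum symmetric about zero, and satisfy $\|\Pi_{\mathcal P}|\Delta|\|=O(\sqrt{r/n})$. This is enough. The $q$ functions $\langle|\Delta|,(I-\Pi_{\mathcal P})G_i\Delta\rangle$ are continuous and odd, so by the Borsuk-Ulam theorem they have a common zero on the unit sphere of $\mathcal F$. At that point the projection in question equals $\Pi_{\mathcal P}|\Delta|$.

We use Milman's form of Dvoretzky's theorem [8], which follows from concentration and a net of mesh $\nu^{-1/2}$. It says that for a 1-Lipschitz function on the unit sphere of $\Re^\nu$ and $j\le\nu$, there is a $j$-dimensional subspace on whose unit sphere the function exceeds its median by at most $O(\sqrt{j\log\nu/\nu})$.

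In case (b), realize the construction of Section 3 inside $L$, with $d=\lfloor n/4\rfloor$. By (3.1),

$$\mathbf E\|\Pi_{\mathcal P}|\hat\Delta|\|^2\le2r/d+2k/D=O(r/n).$$

Fix $F$ for which the conditional expectation obeys this bound. Apply Milman's theorem in $F$ to $\|\Pi_{\mathcal P}|\Delta|\|$, with $j=k+q+1$. Then choose $\mathcal F$ in the intersection of the resulting subspace with $\mathcal P^\perp$.

In case (a), let $\{Q_i\}$ be an orthonormal basis of $\mathcal P$. Since $tr\sum Q_i^2\le k$, there is a subspace $L_1\subset L$ of codimension at most $k$ on which $\sum\|Q_iv\|^2\le\|v\|^2$.

Let $L_2\subset L_1$ be any subspace of dimension $\nu\ge n/4$, and let $Q_i'$ be the compression of $Q_i$ to $L_2$. Both $\sum Q_i'^2$ and the Gram matrix of the $Q_i'$ are at most $I$. Hence

$$\sum_i(tr\,Q_i')^2\le\nu,\qquad\sum_{i,j}(tr\,Q_i'Q_j')^2\le k,\qquad\sum_{i,j}\|Q_i'Q_j'\|^2\le k.$$

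For $v\in L_2$ put

$$\psi(v)=\|\Pi_{\mathcal P}vv^T\|,\qquad\omega(v)=\sum_{i,j}\langle Q_i'v,Q_j'v\rangle^2.$$

A uniform unit $v\in L_2$ satisfies $\mathbf E(v^TAv)^2\le((tr\,A)^2+2\|A\|^2)/\nu^2$ for every matrix $A$ on $L_2$. So $\psi^2+\omega=O(1/n)$ on a set of measure at least $1/2$.

First take $L_2=L_1$, and choose a unit $u$ with $\psi(u)=O(n^{-1/2})$. Next take for $L_2$ the vectors of $L_1$ orthogonal to $u$ and to all $Q_iu$. Its dimension is at least $n/2-2k-1\ge n/4$.

Apply Milman's theorem to the distance from the set just described. We get a $(q+1)$-dimensional subspace of $L_2$ in which every unit vector is $v=v_0+w$, with $v_0$ in that set and $\|w\|=O(n^{-1/4})$. Then

$$\psi(v)\le\psi(v_0)+2\|w\|\,\omega(v_0)^{1/4}+\|w\|^2=O(n^{-1/2}).$$

Let $\mathcal F$ consist of the matrices $\Delta=(uv^T+vu^T)/\sqrt2$ with $v$ in this subspace. For unit $v$ we have $|\Delta|=(uu^T+vv^T)/\sqrt2$, so $\mathcal F$ has all the required properties. **QED**

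**Theorem 5.2** *There is a constant $c_1>0$ with the following property. Let $\kappa>1$, and suppose that either*

*(a) $\kappa\le c_1n$, $qT\le c_1n$ and $q\log n\le\sqrt n$; or*

*(b) $q(\kappa+T)^3\log n\le c_1n^2$.*

*Then for every deterministic $(T,q)$-algorithm there is a problem (1.1) of order $n$, satisfying Assumption 1.1 but not necessarily (1.2), on which*

$$\|Y-X^*\|\ge\lambda^{2T+2}\|C\|>0. \tag{5.1}$$

**Proof** Put $m=T+1+\lceil\sqrt\kappa\log\kappa\rceil\le2(\kappa+T)$ and $k=3qT+2m+1$. Take $r=1$ in case (a), and $r=\lfloor c_2n/(\kappa+T)\rfloor$ in case (b). If $c_2$ and then $c_1$ are small enough, we have $2rm+1\le n/2$, and Lemma 5.1 applies with a bound of at most $\kappa^{-1/2}$.

Let $\Sigma_0\succeq0$ have rank one and norm one. Put $C=-\Sigma_0/2$, $U_0=0$ and $\mathcal P_0=\{0\}$. Whenever $\Sigma_t$ and $\mathcal P_t$ have been defined, let $E_t$ be the normalized projection of $\Sigma_t$ onto $\mathcal P_t^\perp$.

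For $t=1,\dots,m$ we proceed as follows. If $t\le T$, let $(K_i,R_i)$ be the queries of round $t$, and put

$$G_i=(I-K_iU_{t-1})^{-1}K_i,\qquad x_i^0=(I-K_iU_{t-1})^{-1}R_i,$$

$$\mathcal P_t'=\mathcal P_{t-1}+\mathrm{span}\{E_{t-1},\,x_i^0,\,G_iE_{t-1}:\ i\le q\}.$$

If $t>T$, put $G_i=0$ and $\mathcal P_t'=\mathcal P_{t-1}+\mathrm{span}\{E_{t-1},Y\}$.

Choose $\Delta_t\perp\mathcal P_t'$ by Lemma 5.1, with range orthogonal to the ranges of $\Sigma_0,\dots,\Sigma_{t-1}$. Set

$$\Sigma_t=|\Delta_t|,\qquad\mathcal P_t=\mathcal P_t'+\mathrm{span}\{\Delta_t,\,G_i\Delta_t:\ i\le q\},$$

$$U_tx=U_{t-1}x+\lambda\langle E_{t-1},x\rangle\Delta_t+\lambda\langle\Delta_t,x\rangle E_{t-1}.$$

Thus $\|\Pi_{\mathcal P_t}\Sigma_t\|\le\kappa^{-1/2}$. Round $t$ is answered using $U_t$.

The matrices $E_0,\Delta_1,E_1,\dots$ are orthonormal, so $\|U_t\|\le\lambda$. The answers $x_i=x_i^0+G_i(U_t-U_{t-1})x_i$ lie in $\mathcal P_t$, on which $U_m-U_t$ vanishes. All answers are therefore correct for $U=U_m$.

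The $\Sigma_s$ are orthonormal and orthogonal to all $\Delta_t$. So the contraction (2.3) preserves $Z^0+\mathrm{span}\{\Delta_t\}$, and $Z^*=Z^0+\sum_{t\ge1}\pm y_t\Delta_t$ with $y_t\ge0$. Put

$$y_0=1,\qquad A_t=\sum_{s\ge t}y_s\Sigma_s,\qquad e_t=\sum_{s\ge t}y_s^2=\|A_t\|^2.$$

Since $\Sigma_s\in\mathcal P_{s+1}$, equation (2.3) gives $y_{s+1}=\lambda|\langle E_s,A_t\rangle|$ for $t\le s<m$. Let $\Pi_t$ be the projection onto $\mathrm{span}\{E_t,\dots,E_m\}$. Then

$$e_{t+1}\le\lambda^2\|\Pi_tA_t\|^2\le e_{t+1}+y_m^2. \tag{5.2}$$

In particular $e_{t+1}\le\lambda^2e_t$. By the Cauchy-Schwarz inequality and summation by parts,

$$\Big(\sum_{s\ge t}y_s\Big)^2\le\frac1{1-\lambda}\sum_{i\ge0}\lambda^{-i}y_{t+i}^2\le\frac{1+\lambda}{1-\lambda}e_t=\sqrt\kappa\,e_t.$$

We have $\|(I-\Pi_t)\Sigma_s\|\le\kappa^{-1/2}$ for $s\ge t$. It follows that $\|\Pi_tA_t\|^2\ge(1-\kappa^{-1/2})e_t\ge\lambda e_t$.

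For $t\le T$, the choice of $m$ gives $y_m^2\le\kappa^{-4}e_{t+1}\le(\lambda^{-1}-1)e_{t+1}$. So (5.2) yields $e_{t+1}\ge\lambda^4e_t$, and hence $e_{T+1}\ge\lambda^{4T+4}$.

For $s>T$ we have $\langle Y,\Delta_s\rangle=0$ and $|\langle X^*,\Delta_s\rangle|=y_s/2$. Therefore $\|Y-X^*\|\ge\frac12\sqrt{e_{T+1}}$, which gives (5.1). **QED**

The exponent of $n$ in case (b) cannot be improved, because one round of $n(n+1)/2$ queries determines $\varphi$. Case (a) determines the number of rounds up to a constant factor.

**Corollary 5.3** *Let $\kappa\ge2$, $0<\epsilon\le1/\kappa$ and $T^*=\sqrt{\min\{\kappa,n\}}\log(1/\epsilon)$. Suppose that $q\log n\le\sqrt n$ and $qT^*\le n$. The least $T$ for which a deterministic $(T,q)$-algorithm guarantees $\|Y-X^*\|\le\epsilon\|C\|$ under Assumption 1.1 is $\Theta(T^*)$.*

**Proof** The upper bound is Theorem 2.3. The lower bound is immediate if $n<2/c_1$ or $qT>c_1n$. Otherwise apply Theorem 5.2(a) with $\kappa'=\min\{\kappa,c_1n\}\ge2$ in place of $\kappa$. The corresponding $\lambda'$ satisfies $\log(1/\lambda')=O(1/\sqrt{\kappa'})$, and (5.1) forces $(\lambda')^{2T+2}\le\epsilon$. **QED**

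## 6 Conclusion

We have determined how much can be gained from Newton systems in strongly convex QSDP, when they are the only access to the quadratic term. In the limit of high dimension the optimal error factor after $T$ rounds is exactly $\lambda^T$, and a single fixed scaling attains it. For deterministic algorithms in the range of Corollary 5.3, splitting is optimal up to a constant factor when $\kappa\le n$, and interior point methods are when $\kappa\ge n$.

These bounds count rounds of queries. They do not apply to algorithms that read the matrices $H_i,W_i$ directly, and the hard operators of the form (1.2) may have many terms. For randomized algorithms we have reached only $\kappa\le n^c$ with a small constant $c$. Whether their lower bound extends to $\kappa$ proportional to $n$ is not settled here.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2(2018) 140-178.

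[2] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Prog.* 178(2019) 327-360.

[3] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[4] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas-Rachford splitting and ADMM, *IEEE Trans. Automat. Control* 62(2017) 532-544.

[5] D.R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* 63(1978) 207-212.

[6] X. Li, D. Sun and K.C. Toh, QSDPNAL: a two-phase augmented Lagrangian method for convex quadratic semidefinite programming, *Math. Prog. Comp.* 10(2018) 703-743.

[7] P.L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16(1979) 964-979.

[8] V.D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces* (Springer, Berlin, 1986).

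[9] M. Mut and T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes, Optimization Online, 2014.

[10] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10(1994) 451-463.

[11] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[12] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[13] J.W. Nie and Y.X. Yuan, A potential reduction algorithm for an extended SDP problem, Report ICM-99-011, Chinese Academy of Sciences, 1999.

[14] J. Park and E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. ICML*, 2022.

[15] J. Patarin, The "coefficients H" technique, *Proc. Selected Areas in Cryptography*, 2008.

[16] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874, 2026.

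[17] Z. Song and R. Zhang, A matrix Lee-Sidford barrier and faster semidefinite programming, arXiv:2611.30757, 2026.

[18] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* 62(1996) 233-252.

[19] K.C. Toh, An inexact primal-dual path following algorithm for convex quadratic SDP, *Math. Prog.* 112(2008) 221-254.

[20] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, Cambridge, 2018).

[21] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Proc. NIPS*, 2016.
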